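# Sharp Limits for False-Accept Control in Embedding-Based Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A verification system is calibrated once, on $m$ identities, and then used for many trials. Khazem (2026) showed that hubs, which score highly against a fraction $\rho$ of the population, limit the false-accept rate (FAR) that a calibration-only threshold can guarantee. Tightness was shown only for marginal control with $\rho=1$ and even $m$. Conditional control for the accompanying transductive rule, COVE, was left open.

We determine the limit for every $\rho$. For marginal control the answer is exact at every sample size. For conditional control with confidence $1-e^{-L}$, there is a sharp transition as $L\to\infty$ at an explicit level $\Psi(m\rho,L)/m^2\ge 2\rho L/m+L^2/m^2$. The lower bounds apply to all decision rules.

We also settle the conditional question for COVE. The same function $\Psi$ gives its worst-case tail, which shows that its conditional FAR need not concentrate. Capping the number of high-scoring cross pairs repairs this. The capped rule has a finite-sample conditional guarantee and keeps a fraction $1-o(1)$ of COVE's rank budget at level $\alpha$ whenever $\alpha m^2/L^2\to\infty$.

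## 1 Introduction

Verification systems compare the embeddings of two images and declare a match when the score is high. The operator fixes a tolerated false-accept rate $\alpha$ and calibrates the decision on $m$ identities. These supply $\binom m2$ impostor pairs, but the sample may miss a *hub*: an identity that scores at least $c$ against a fraction $\rho$ of the population.

Khazem (2026, Theorem 1) proved that, on hub-free data, a valid calibration-only threshold reaches $c$ with probability at most
$$
\frac{(m+2)\alpha}{2\rho}\qquad\text{or}\qquad \delta\,(1-\alpha/\rho)^{-m/2}. \tag{1}
$$
The first bound concerns the FAR averaged over calibration sets. The second concerns the FAR of the calibration set actually drawn, controlled with confidence $1-\delta$. That paper also introduced COVE, which ranks the trial among all $N=\binom{m+2}2$ pairs and controls the average FAR down to level $1/N$. It gave no rule matching the second bound, and listed conditional control for COVE as open.

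We make three contributions. Write $L=\log(1/\delta)$.

(i) We replace both bounds in (1) by sharp limits (Theorem 1). The conditional limit is $\Psi(m\rho,L)/m^2$. It agrees asymptotically with the level $2\rho L/m$ implied by (1) exactly when $m\rho/L\to\infty$, and it can be larger by an unbounded factor. For cosine similarity we also locate the limit within constant factors for every population, under a condition on the dimension (Proposition 1).

(ii) We bound every moment of COVE's conditional FAR in finite samples (Theorem 2). We then find its worst-case moments and quantiles with the correct leading constant (Theorem 3).

(iii) We give a capped version of COVE for which conditional control costs a vanishing fraction of the rank budget (Corollary 1).

## 2 Related work

**Conformal inference for pairs.** Lunde et al. (2026) develop conformal prediction for jointly exchangeable arrays. The verification problem, the hub construction, COVE and the notion of hub load are due to Khazem (2026). Qiao et al. (2026, Theorem A.2) find the exact minimax value for calibrators of a scalar loss. Our Theorem 1(a) applies their orbit argument to the pairs containing a hub, and the binomial expression there is theirs. Our main work concerns conditional control.

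**Conditional guarantees.** Split conformal prediction has calibration-conditional guarantees (Vovk, 2012). Full conformal prediction in general does not (Bian and Barber, 2023), and an optimal leave-one-out bound need not give an optimal tail (Aden-Ali et al., 2023). We therefore use the structure of pair ranks as well as their symmetry.

**Moments and counting.** Bounding the $r$-th moment of a risk by counting sets of $r$ held-out points is a known method, which Zhivotovskiy (2017) uses for stable compression schemes. Here the held-out objects are matchings and the risk has scale $1/m^2$. Our sharp count queries vertices of high degree, an idea taken from the algorithm of Kleitman and Winston (1982).

## 3 Setting

A *unit* is an element of a standard Borel space, representing one image of one identity. A *score* $g$ is a symmetric Borel function of two units. We observe calibration units $U_1,\dots,U_m$, with $m\ge2$, and a trial $(X,Y)$ with score $s^\star=g(X,Y)$. Put
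$$
C(s)=\#\{i<j\le m: g(U_i,U_j)\ge s\},\qquad D_u(s)=\#\{i\le m: g(u,U_i)\ge s\}.
$$
Let $D_{\max}(s)=\max_u D_u(s)$, where $u$ ranges over the whole unit space. This quantity is universally measurable.

The trial has *hub load* $D=D_X(s^\star)+D_Y(s^\star)$ and *rank* $R=1+C(s^\star)+D$. The rule $\mathrm{COVE}_k$ accepts iff $R\le k$.

A general rule may use the calibration units, the trial and an independent seed $\xi$. It is *calibration-only* if it accepts the scores in an upper half-line determined by $(U_{1:m},\xi)$. It *reaches* $c$ if that half-line contains $c$. A rule is *marginally valid* at level $\alpha$ if it accepts with probability at most $\alpha$ under every exchangeable law of the $m+2$ units.

Conditional statements use the following assumption.

**Assumption 1** (independent identities). For an impostor trial, $U_1,\dots,U_m,X,Y$ are i.i.d. from an unknown law $P$.

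The *conditional FAR* is $F=\mathbb P(\text{accept}\mid U_{1:m},\xi)$. A rule is *$(\alpha,\delta)$-valid* if $\mathbb P(F>\alpha)\le\delta$ for every $P$.

## 4 What can be guaranteed against hubs

**Definition 1** (hubs). Let $U\sim Q$ and $V,V'\sim H$ be independent. The law $H$ is a *$\rho$-hub for $Q$ at $c$* if $\mathbb P(g(V,U)\ge c)\ge\rho$. It is *coherent* if there is a set $A$ with $Q(A)=\rho$ such that, almost surely, $g(V,V')\ge c$, and $g(V,U)\ge c$ whenever $U\in A$.

Coherence costs nothing for cosine similarity on the sphere. No hub is stronger than the heaviest cap $\{u:\cos(v,u)\ge c\}$, and the point mass at its centre is coherent. If diffuse laws are required, take $H$ uniform near $v$. For diffuse $Q$ and $c<1$, this gives a coherent hub of any strength below the mass of the open cap.

Let $\mathcal E$ be the event, determined by $(U_{1:m},\xi)$, that the rule accepts almost every trial scoring at least $c$ under each of $H\otimes Q$, $Q\otimes H$ and $H\otimes H$. If a calibration-only rule reaches $c$, then $\mathcal E$ occurs. We write $\mathbb P_Q$ for calibration i.i.d. from $Q$, and set
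$$
\lambda=m\rho,\qquad \gamma=\mathbb P_Q\big(g(U_1,U_2)\ge c\big).
$$

The *canonical model* has three classes of units, each a copy of $[0,1]$: hubs, a class $A$, and the rest. The law $H$ is uniform on the hubs. The law $Q$ mixes the uniform laws on the other two classes with weights $\rho$ and $1-\rho$. Two hubs score $2$, a hub and a unit of $A$ score $1$, and all other pairs score $0$. We take $c=1$.

Finally, let $\ell_\lambda(x)=x-\frac\lambda2\log(1+x/\lambda)$, with $\ell_0(x)=x$, and define
$$
\Psi(\lambda,L)=x(\lambda+x),\qquad\text{where $x>0$ solves }\ell_\lambda(x)=L. \tag{2}
$$
This function satisfies $2\lambda L+L^2\le\Psi(\lambda,L)\le2\lambda L+4L^2$ (Appendix A.2).

**Theorem 1** (sharp hub limits). *Let $H$ be a $\rho$-hub for $Q$ at $c$.*

*(a) Let $\rho>0$ and $J\sim\mathrm{Bin}(m,\rho)$. Every rule that is marginally valid at level $\alpha$ satisfies*
$$
\mathbb P_Q(\mathcal E)\le\mathbb E\min\Big\{1,\frac{\alpha N}{1+J}\Big\}\le\frac{(m+2)\alpha}{2\rho}\big(1-(1-\rho)^{m+1}\big).
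$$
*In the canonical model, a calibration-only rule attains the first bound for every $m$, $\rho$ and $\alpha$.*

*For (b) and (c), fix $\varepsilon\in(0,1)$ and take any sequence of problems with $L\to\infty$ and $L/m\to0$. The score, the laws, $c$ and $\rho\in[0,1]$ may all vary.*

*(b) If $H$ is coherent and $\alpha\le(1-\varepsilon)\Psi(\lambda,L)/m^2$, then every $(\alpha,\delta)$-valid rule has $\mathbb P_Q(\mathcal E)\to0$.*

*(c) Suppose that $\alpha\ge(1+\varepsilon)\Psi(\lambda,L)/m^2$ and that, under $Q$,*
$$
m^2\gamma=o(\Psi(\lambda,L)),\qquad D_{\max}(c)\le\lambda+o_{\mathbb P}(\lambda+L). \tag{3}
$$
*Then some calibration-only rule is eventually $(\alpha,\delta)$-valid and reaches $c$ with $\mathbb P_Q$-probability tending to one.*

*Condition (3) always holds in the canonical model. For cosine similarity in $\mathbb R^p$, with $\rho$ the largest cap mass, its second half holds whenever $p\log m=o(\lambda+L)$.*

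*Proof idea.* For (a), validity must survive conditioning on the unordered units. For (b), we add a rare hub and also increase the mass of its neighbourhood $A$. Balancing the two changes gives (2). For (c), we use the *envelope rule*
$$
\text{accept iff}\quad C(s^\star)\le K\ \text{ and }\ D_{\max}(s^\star)<k, \tag{4}
$$
which is calibration-only because both counts are non-increasing in $s^\star$. The main step is a sharp bound on its conditional FAR under every law (Appendices A.2 and A.3). □

Part (a) is smaller than the first bound in (1) for every $\rho<1$, by an unbounded factor as $m\rho\to0$. The second bound in (1) is vacuous once $\alpha m^2\ge2\lambda L$. Parts (b) and (c) move that boundary to $\Psi(\lambda,L)$ and show that it can move no further.

For a fixed confidence level and arbitrary $\gamma$, we have the following finite-sample bounds.

**Proposition 1** (the limit for a given population). *Let $H$ be a coherent $\rho$-hub for $Q$ at $c$, and let $\delta\le1/4$ and $L\le m$. Let $\alpha^\star$ be the infimum of the levels at which some $(\alpha,\delta)$-valid calibration-only rule reaches $c$ with $\mathbb P_Q$-probability at least $1/2$. If $d$ is an integer with $\mathbb P_Q(D_{\max}(c)\le d)\ge3/4$, and $r=\lceil L\rceil$, then*
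$$
\max\Big\{\gamma,\frac{L(\lambda+L)}{16m^2}\Big\}\le\alpha^\star\le4e\Big(\gamma+\frac{r(d+r)}{m^2}\Big).
$$
*For cosine similarity in $\mathbb R^p$, with $\rho$ the largest cap mass and $p\log m=O(\lambda+L)$, this gives $\alpha^\star\asymp\gamma+\rho L/m+L^2/m^2$.*

## 5 COVE: conditional validity

The *capped rule* $\mathrm{COVE}_{k,d}$ accepts iff $R\le k$ and $D\le d$. It needs one comparison more than COVE and equals $\mathrm{COVE}_k$ when $d=k-1$.

**Theorem 2** (finite-sample conditional validity). *Under Assumption 1, for every score and all integers $k,r\ge1$ and $d\ge0$, the conditional FAR of $\mathrm{COVE}_{k,d}$ satisfies*
$$
(\mathbb E F^r)^{1/r}\le\frac{k+(r-1)(d+2r+1)}{N}.
$$
*The rule is therefore $(\alpha,\delta)$-valid whenever $k+(r-1)(d+2r+1)\le\delta^{1/r}\alpha N$ for some $r$.*

*Proof sketch.* The moment $\mathbb EF^r$ is the probability that $r$ independent trials are all accepted. These trials form a uniformly random matching on $m+2r$ units. A short scan of the highest scores identifies each accepted matching, so there are few of them (Appendix A.1). □

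The case $r=1$ is the marginal bound $k/N$ of Khazem (2026, Theorem 2). A finer count gives the worst case of the uncapped rule.

**Theorem 3** (worst case of COVE). *Let $1\le k\le m+1$. Let $\bar\mu_r$ be the supremum of $\mathbb EF^r$ for $\mathrm{COVE}_k$ over all scores and laws, and put*
$$
\mu_r=\prod_{j=1}^r\frac{2j\,(k+2j-2)}{(m+2j-1)(m+2j)}.
$$

*(a) We have $\bar\mu_r\ge\mu_r$, with equality if $k=1$ or $r=1$. Moreover $(\bar\mu_r/\mu_r)^{1/r}\to1$ as $k+r\to\infty$, uniformly in $m$.*

*(b) If $L\to\infty$ and $L/m\to0$, the least level at which $\mathrm{COVE}_k$ is $(\alpha,\delta)$-valid for all scores is $(1+o(1))\Psi(k,L)/m^2$, uniformly in $k$.*

The proof is in Appendix A.4. We note three consequences.

*Resolution.* $\mathrm{COVE}_1$ is conditionally valid at level $(1+o(1))L^2/m^2$. No rule that accepts all trials of rank one can improve the constant, by Theorem 1(b) in the canonical model with $\rho=0$. At $\delta=0.05$, the bound $\mu_2\le24/m^4$ shows that $\mathrm{COVE}_1$ is valid at level $22/m^2$ for every $m$.

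*Separation.* A calibration-only rule needs level about $\Psi(m\rho,L)/m^2$ to reach a coherent hub's score. Its gap to the transductive resolution is thus of order $1+m\rho/L$.

*Lack of concentration.* As $k\to\infty$ with $r$ fixed, $\mu_r/(k/N)^r\to r!$. These are the moments of an exponential variable. When $1\ll L\ll k\le m+1$, the worst-case $(1-\delta)$-quantile of $F$ is asymptotic to $Lk/N$. Thus COVE gains conditional validity only by dividing its rank budget by about $L$.

## 6 Power and the load cap

The cap removes this factor $L$. Consider a genuine trial $(X,Y)$ independent of the calibration units. Its *hub rate* is
$$
h=P\{u:g(X,u)\ge s^\star\}+P\{u:g(Y,u)\ge s^\star\}.
$$
Write $\mathrm{TAR}$ for the probability of accepting a genuine trial.

**Corollary 1** (conditional control with nearly the full budget). *Let $L\ge1$, $0<\varepsilon<1/3$ and $\alpha N\ge3L^2/\varepsilon^3$. Set*
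$$
k=\lfloor(1-3\varepsilon)\alpha N\rfloor,\qquad d=\lfloor\varepsilon^2\alpha N/L\rfloor.
$$
*Then $\mathrm{COVE}_{k,d}$ is $(\alpha,\delta)$-valid for every score, and*
$$
\mathrm{TAR}(\mathrm{COVE}_{k,d})\ge\mathrm{TAR}(\mathrm{COVE}_k)-\mathbb E\min\Big\{1,\frac{2Lh}{\varepsilon^2\alpha m}\Big\}.
$$

If $\alpha m^2/L^2\to\infty$, we may let $\varepsilon\to0$ slowly. The rank budget is then $(1-o(1))\alpha N$, and the cap has a vanishing effect on trials with $h=o(\alpha m/L)$. Both scales match Theorem 1(b), which rules out accepting a coherent hub when $\alpha m^2\ll L^2$ or $\rho\gg\alpha m/L$.

Theorem 2 can also be used directly. Take $m=10^4$, $\alpha=10^{-4}$ and $\delta=0.05$. Marginal control allows $k=5001$. Applying Markov's inequality to the marginal bound certifies conditional control only for $k\le250$. Theorem 2 with $r=12$ certifies $k=3400$ with cap $d=20$.

## 7 Limitations

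*Sampling.* The conditional results assume independent identities from one population. They do not cover population shift or sampling without replacement.

*Asymptotics.* The constant in $\Psi$ is established as $\delta\to0$. For fixed $\delta$, the available guarantees are Proposition 1, Theorem 2 and the moments in Theorem 3(a). We do not know whether $\bar\mu_r=\mu_r$ for all $k$ and $r$.

*Hub class.* Our lower bounds use validity under more laws than the contaminations that suffice for (1). Theorem 1(b) also needs coherence, which can be a restriction for scores other than cosine similarity.

*Computation and evidence.* Computing $D_{\max}$ may be expensive, so the capped rule is the more practical proposal. We report no experiments.

## A Proofs

### A.1 Theorem 2 (finite-sample conditional validity)

Place i.i.d. units from $P$ on the vertices of a complete graph of order $m+2r$. For a matching $M$ with $r$ edges, let $T$ be its $2r$ vertices and $W$ the other $m$ vertices. Call $M$ *accepted* if the rule, calibrated on $W$, accepts every edge of $M$.

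**Lemma 1.** *For a deterministic rule that is symmetric in the calibration units and in the two trial units,*
$$
\mathbb EF^r=\frac{2^r\,r!\,m!}{(m+2r)!}\;\mathbb E\,\#\{\text{accepted matchings}\}.
$$

*Proof.* Given the units on $W$, the edges of a fixed matching are independent trials. Each matching is therefore accepted with probability $\mathbb EF^r$. There are $(m+2r)!/(2^r r!\,m!)$ matchings. □

In all counting arguments we fix the units and order the edges by decreasing score, breaking ties in a fixed way. An edge that precedes $f$ scores at least as much as $f$.

*Proof of Theorem 2.* Let $M$ be accepted, with edges $f_1,\dots,f_r$ in this order. Scan the edges in order, skipping those that touch an edge of $M$ already found. For each edge inspected, record whether it belongs to $M$, and stop at $f_r$. The record determines $M$, since the scan can be replayed from it.

Each inspected edge falls into one of three groups.

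- It lies inside $W\cup f_r$. There are at most $k$ such inspected edges, because $f_r$ has rank at most $k$ there.
- It joins $W$ to some $f_i$ with $i<r$. It then precedes $f_i$, so there are at most $d$ for each $i$.
- It lies inside $T$ and differs from $f_r$. There are at most $\binom{2r}2-1=(r-1)(2r+1)$ of these.

The record thus has length at most $t=k+(r-1)(d+2r+1)$ and has exactly $r$ positive entries. Hence at most $\binom tr\le t^r/r!$ matchings are accepted. Since $(m+2r)!/(2^rm!)\ge N^r$, Lemma 1 gives $\mathbb EF^r\le(t/N)^r$. Markov's inequality gives the validity claim. □

### A.2 A sharp count of matchings

Fix integers $K\ge0$ and $k\ge1$, and put $n_j=k+2j-2$. Call a matching *admissible* if each of its edges $f$ satisfies two conditions:

- at most $K$ edges inside $W$ precede $f$;
- for each endpoint of $f$, at most $k-1$ edges from that endpoint to $W$ precede $f$.

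Matchings accepted by the envelope rule (4) are admissible. So are those accepted by $\mathrm{COVE}_k$, with $K=k-1$.

**Lemma 2.** *Let $\sigma=k+2r$. Suppose that $0<\eta\le1/2$, $\eta^3\sigma\ge1$ and $K\le\eta^4r\sigma$. Then the number of admissible matchings with $r$ edges is at most*
$$
\exp\{\eta r(20+6\log(1/\eta))\}\prod_{j=1}^r n_j.
$$

*Proof.* We recover an admissible matching $M$ through a sequence of questions and then bound the number of possible answer sequences. Put
$$
a=\lceil\eta^3\sigma\rceil\le2\eta^3\sigma,\qquad b=\lceil\eta^2\sigma\rceil\le2\eta^2\sigma.
$$

*The procedure.* Whenever an edge of $M$ is found, we delete its two endpoints. We also mark some vertices that are known to lie in $W$. Let $\Gamma$ be the graph of inspected edges among the remaining vertices. Initially nothing is marked or inspected. Until $r$ edges are found, perform the first applicable step below, breaking ties by vertex label.

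1. If an unmarked vertex has at least $a$ marked neighbours in $\Gamma$, query it.
2. If an unmarked vertex has at least $b$ unmarked neighbours in $\Gamma$, query it.
3. Inspect the first uninspected edge among the remaining vertices, and ask whether it belongs to $M$.

To query $v$, ask whether $v\in T$. If not, mark $v$. If so, ask for the position of its matching edge among the edges from $v$ to the remaining vertices. This finds an edge of $M$.

When $j$ edges remain to be found, this position is at most $n_j$. Indeed, the preceding edges at $v$ lead to at most $k-1$ vertices of $W$ and at most $2j-2$ vertices of $T$. Unfound edges of $M$ are uninspected, so a step is always available and the procedure recovers $M$.

*Negative answers about edges.* An edge answered negatively precedes every edge of $M$ not yet found. It therefore precedes the last edge of $M$ in the order. So at most $K$ inspected edges lie inside $W$.

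Vertices of $T$ are never marked, and step 3 runs only when all unmarked vertices have degree at most $a+b-2$ in $\Gamma$. Hence vertices of $T$ always have degree below $a+b$. Each negatively answered edge that meets $T$ stays in $\Gamma$ until one of its endpoints is deleted. The number of negative answers in step 3 is therefore at most
$$
K+2r(a+b)\le7\eta^2r\sigma.
$$

*Negative answers about vertices.* When step 1 marks a vertex, charge the $\Gamma$-edges from it to previously marked vertices. These edges lie inside $W$, and none is charged twice in this way. So step 1 marks at most $K/a$ vertices.

When step 2 marks a vertex, charge the $\Gamma$-edges from it to unmarked vertices. Again none is charged twice in this way, and at most $K$ lie inside $W$. Each $v\in T$ meets at most $a$ of these edges. To see this, note that each such charge increases the number of marked neighbours of $v$. That number never decreases while $v$ remains, and it is below $a$ whenever step 2 runs. So step 2 marks at most $(K+2ra)/b$ vertices.

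In total, the number of marked vertices is at most
$$
K/a+(K+2ra)/b\le\eta r+\eta^2r+4\eta r\le6\eta r.
$$

*Counting.* Now run the procedure with independent random answers. Answer a vertex question negatively with probability $\eta$. Answer an edge question positively with probability $\theta=1/(\eta\sigma)\le1/4$. Choose each position uniformly from $\{1,\dots,n_j\}$. Abort if a step is impossible.

The probability of producing exactly the true answers for $M$ is at least
$$
\eta^{6\eta r}\,(1-\theta)^{7\eta^2r\sigma}\prod_{j=1}^r\min\Big\{\theta,\frac{1-\eta}{n_j}\Big\}.
$$
Since $1-z\ge e^{-2z}$ on $[0,1/2]$, this is at least
$$
\eta^{6\eta r}e^{-16\eta r}\prod_{j=1}^r\frac1{n_j}\prod_{j=1}^r\min\Big\{1,\frac{n_j}{\eta\sigma}\Big\}.
$$
The last product is $1$ if $k\ge\eta\sigma$. Otherwise $\sigma\le4r$. In that case put $i=\min\{r,\lfloor\eta\sigma\rfloor\}$. As $n_j\ge j$, the last product is at least
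$$
i!/(\eta\sigma)^i\ge e^{-\eta\sigma}\ge e^{-4\eta r}.
$$
Different matchings correspond to disjoint outcomes of the random run, so their probabilities sum to at most one. This proves the lemma. □

*Properties of $\Psi$.* The function $\ell_\lambda$ is increasing and convex, and $x/2\le\ell_\lambda(x)\le x$. The root in (2) therefore lies in $[L,2L]$, which gives $\Psi\le2\lambda L+4L^2$.

For $\lambda>0$ and $t=\log(1+x/\lambda)$, substitution gives
$$
\Psi-2\lambda L-L^2=\lambda^2\big(te^t-e^t+1-t^2/4\big)\ge0,
$$
because $te^t-e^t+1=\int_0^tze^z\,dz\ge t^2/2$. For $\lambda=0$ we have $\Psi=L^2$.

The ratio $x/L$ is a continuous function of $\lambda/(\lambda+L)\in[0,1)$ and tends to $2$ at the right endpoint. It is thus uniformly continuous. It follows that
$$
k-\lambda=o(\lambda+L)\quad\Longrightarrow\quad\Psi(k,L)\sim\Psi(\lambda,L). \tag{5}
$$

**Lemma 3.** *Let $L\to\infty$, with $k\ge1$ and $K=o(L(k+L))$. Both the envelope rule (4) and $\mathrm{COVE}_k$ are $(\alpha,\delta)$-valid at a level $\alpha=(1+o(1))\Psi(k,L)/m^2$. The $o(1)$ term does not depend on $m$ or the score.*

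*Proof.* For $\mathrm{COVE}_k$ take $K=k-1$, which satisfies the hypothesis. Let $\ell_k(x)=L$ and $r=\lceil x/2\rceil$, so that $r\sigma\ge L(k+L)/2$. Then
$$
\eta=\max\{1/r,\,K/(r\sigma)\}^{1/4}\to0,
$$
and Lemma 2 eventually applies. With Lemma 1 it gives
$$
\mathbb E(m^2F)^r\le e^{o(r)}\,2^rr!\prod_{j=1}^rn_j.
$$
We have $r!=e^{o(r)}(r/e)^r$ and
$$
\sum_{j=1}^r\log n_j\le\int_0^r\log(k+2z)\,dz=r\log(k+2r)+\frac k2\log\Big(1+\frac{2r}k\Big)-r.
$$
Consequently
$$
\mathbb E(m^2F)^r\le e^{o(r)}\,[2r(k+2r)]^r\,e^{-\ell_k(2r)}.
$$
Since $\ell_k(2r)\ge L$ and $2r(k+2r)\sim\Psi(k,L)$, Markov's inequality finishes the proof. □

### A.3 Theorem 1 (sharp hub limits)

*Part (a), upper bound.* Let $\phi(u_{1:m})$ be the probability of $\mathcal E$ over the seed and a uniformly random ordering of $u_{1:m}$. Then $\mathbb P_Q(\mathcal E)=\mathbb E_Q\phi$.

Draw $V\sim H$ and $U_1,\dots,U_{m+1}\sim Q$ independently, shuffle these $m+2$ units, and apply the rule. Let $U_{-i}$ denote $U_{1:m+1}$ without $U_i$. By Fubini's theorem, the acceptance probability given the units is almost surely at least $Z/N$, where
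$$
Z=\sum_{i=1}^{m+1}\mathbf 1\{g(V,U_i)\ge c\}\,\phi(U_{-i}).
$$
If $Z>\alpha N$ had positive probability, conditioning on that event before shuffling would give an exchangeable law that violates validity. Thus $Z\le\alpha N$ almost surely.

The units $v$ with $\rho_v:=Q\{u:g(v,u)\ge c\}\ge\rho$ have positive $H$-measure. Fix one for which $Z\le\alpha N$ holds almost surely given $V=v$. Put $J_n=\#\{i\le n:g(v,U_i)\ge c\}$. Multiply the inequality by $\mathbf 1\{J_{m+1}=j+1\}$ and take expectations:
$$
(m+1)\rho_v\,\mathbb E[\phi\,\mathbf 1\{J_m=j\}]\le\alpha N\,\mathbb P(J_{m+1}=j+1)=\alpha N\frac{(m+1)\rho_v}{j+1}\,\mathbb P(J_m=j).
$$
Together with $\phi\le1$, this gives $\mathbb E\phi\le\mathbb E\min\{1,\alpha N/(1+J_m)\}$. The right side is non-increasing in $\rho_v$, which proves the first bound. The second follows from
$$
\mathbb E\frac1{1+J}=\frac{1-(1-\rho)^{m+1}}{(m+1)\rho}.
$$

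*Part (a), attainment.* In the canonical model, reject everything if the calibration set contains a hub. Otherwise let $J$ be its number of units in $A$. With probability $\min\{1,\alpha N/(1+J)\}$ accept all scores of at least $1$, and otherwise reject everything. This rule reaches $c$ with the stated probability.

To check validity, condition on the unordered $m+2$ units, so that the trial is a uniformly random pair.

- With one hub and $j\ge1$ units in $A$, only $j$ pairs can be accepted, each with probability at most $\alpha N/j$.
- With two hubs, only the pair of hubs can be accepted, with probability at most $\alpha N$.
- In every other case nothing is accepted.

The acceptance probability is at most $\alpha$ in each case.

*Part (b).* First take $P=(1-\pi)Q+\pi H$ with $0<\pi<1$, as in Khazem's argument. By coherence, $F\ge\pi^2+2\rho\pi(1-\pi)$ on $\mathcal E$. Since $P^{\otimes m}\ge(1-\pi)^mQ^{\otimes m}$, validity gives
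$$
\mathbb P_Q(\mathcal E)\le\delta(1-\pi)^{-m}\qquad\text{whenever }\ \pi^2+2\rho\pi(1-\pi)>\alpha. \tag{6}
$$

It suffices to treat subsequences with $\rho>1/2$ and with $\rho\le1/2$ separately. If $\rho>1/2$, then $\lambda/L\to\infty$ and $\Psi\sim2\lambda L$. So (6) eventually applies with $\pi=(1-\varepsilon/2)L/m$, and its bound is $e^{-(\varepsilon/2-o(1))L}\to0$.

Now let $\rho\le1/2$. With $x$ as in (2), put $y=(1-\varepsilon/3)x$. Then
$$
y(\lambda+y)\ge(1-\varepsilon/3)^2\Psi>\alpha m^2,\qquad \ell_\lambda(y)\le(1-\varepsilon/3)L,
$$
where the last inequality uses convexity. Eventually $y\le2L\le m/4$.

Let $Q'$ be the measure whose density with respect to $Q$ is
$$
w_1=\sqrt{1+y/\lambda}\ \text{ on }A,\qquad w_0=1-\frac y{m-\lambda}\ \text{ off }A,
$$
with $w_1=1$ if $\lambda=0$. Put $\nu=\sqrt{\lambda(\lambda+y)}$ and $\pi=(\lambda+y-\nu)/m\ge0$. Then $Q'(A)=\nu/m$, and $P=Q'+\pi H$ is a probability law. Under $P$, on the event $\mathcal E$,
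$$
F\ge\pi^2+\frac{2\pi\nu}m=\frac{(\lambda+y)^2-\nu^2}{m^2}=\frac{y(\lambda+y)}{m^2}>\alpha.
$$
Since $P\ge Q'$, validity yields $\mathbb E_Q[\mathbf 1_{\mathcal E}\Lambda]\le\delta$. Here $\Lambda=w_1^Jw_0^{m-J}$, and $J$ counts the calibration units in $A$.

We use $-\log(1-z)\le z+z^2$ for $0\le z\le1/2$, and $\log(1+z)\le\sqrt z$ for $z\ge0$. These give
$$
\mathbb E_Q\log\Lambda\ge-\ell_\lambda(y)-\frac{2y^2}m\ge-(1-\varepsilon/3+o(1))L
$$
and
$$
\sqrt{\operatorname{Var}_Q\log\Lambda}=\sqrt{m\rho(1-\rho)}\,\log\frac{w_1}{w_0}\le\frac{\sqrt y}2+\frac{3y}{2\sqrt m}=O(\sqrt L).
$$
By Chebyshev's inequality, $\Lambda\ge e^{-(1-\varepsilon/6)L}$ with probability tending to one. Hence $\mathbb P_Q(\mathcal E)\le o(1)+e^{-\varepsilon L/6}\to0$.

*Part (c).* By (3), we can choose integers $k\ge1$ with $k=\lambda+o(\lambda+L)$ and $\mathbb P_Q(D_{\max}(c)<k)\to1$. Put $K=\lfloor\sqrt{m^2\gamma\,\Psi(\lambda,L)}\rfloor$. Then $K=o(L(k+L))$ and
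$$
\mathbb P_Q(C(c)>K)\le\frac{m^2\gamma}{2(K+1)}\to0.
$$
The envelope rule therefore reaches $c$ with probability tending to one. By Lemma 3 and (5), it is eventually $(\alpha,\delta)$-valid.

It remains to verify the claims about (3). In the canonical model, $\gamma=0$ and $D_{\max}(c)\sim\mathrm{Bin}(m,\rho)$. Condition (3) follows because $\sqrt\lambda=o(\lambda+L)$.

For cosine similarity we use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). Let $Q_m$ be the empirical law, and consider a class of sets with growth function $S$. With probability at least $1-\zeta$, every set $B$ in the class satisfies
$$
Q_m(B)-Q(B)\le2\sqrt{Q_m(B)\,\frac{\log S(2m)+\log(4/\zeta)}m}.
$$
Caps are traces of half-spaces, so $S(2m)\le(2m+1)^{p+1}$. Take $\zeta=1/(4m)$ and $\omega=(p+1)\log(2m+1)+\log(16m)$. With probability at least $1-1/(4m)$ we get $D_{\max}(c)\le\lambda+2\sqrt{\omega D_{\max}(c)}$, and hence
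$$
D_{\max}(c)\le\lambda+2\sqrt{\lambda\omega}+4\omega. \tag{7}
$$
This gives the second half of (3) when $p\log m=o(\lambda+L)$. □

### A.4 Theorem 3 (worst case of COVE)

By Lemma 1, the value $\mu_r$ corresponds to exactly $\prod_{j\le r}n_j$ accepted matchings.

*Lower bound in (a).* Let $P$ be uniform on $[0,1]$ and let $g(u,v)=\max(u,v)+\kappa\min(u,v)$. Sort the $m+2r$ vertices by decreasing value. As $\kappa\downarrow0$, with probability tending to one the scores are distinct and the edges are ordered lexicographically.

Consider the first $k+2r-1\le m+2r$ vertices. Repeatedly match the first unused one to any other unused one, until $r$ edges are chosen. This produces $\prod_jn_j$ different matchings.

In each of them, the earlier endpoint of every edge precedes all of $W$, and at most $k-1$ vertices of $W$ precede the later endpoint. Every edge therefore has rank at most $k$ when calibrated on $W$. Letting $\kappa\downarrow0$ gives $\bar\mu_r\ge\mu_r$.

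*Upper bounds in (a).* Fix $m$ and $k$. Let $a_r$ be the largest possible number of accepted matchings with $r$ edges, with $a_0=1$. Any given edge lies in at most $a_{r-1}$ accepted matchings, because deleting its endpoints leaves $W$ unchanged.

The case $r=1$ follows from Theorem 2.

If $k=1$, both endpoints of the first edge of the complete graph lie in $T$. Otherwise that edge would give some edge of $M$ rank at least two. Fix one of these endpoints. Its partner in $M$ is among its first $2r-1$ neighbours. Hence $a_r\le(2r-1)a_{r-1}$, which gives $\bar\mu_r=\mu_r$.

If $r\to\infty$, apply Lemma 2 with $K=k-1$ and $\eta=r^{-1/4}$. It gives
$$
(\bar\mu_r/\mu_r)^{1/r}\le1+O(r^{-1/4}\log r),
$$
uniformly in $k$ and $m$.

By passing to subsequences, it remains to treat fixed $r$ and $k\to\infty$. Fix an array with $a_r$ accepted matchings, and choose one of them, $M$, uniformly. Put
$$
q_v=\mathbb P(v\in T),\qquad \beta=\max_f\mathbb P(f\in M),\qquad \eta=k^{-1/3}.
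$$
Then $a_r\le a_{r-1}/\beta$.

Since $\sum_vq_v=2r$, at most $2r/\eta$ vertices have $q_v>\eta$. Call an accepted matching *good* if none of its edges joins two such vertices. By a union bound,
$$
\mathbb P(M\text{ is good})\ge1-2\beta r^2/\eta^2.
$$

Suppose a good matching exists. Let $f$ be the last edge in the order that belongs to a good matching, and let $M^*$ be a good matching containing it. Let $B$ be the set of vertices of $M^*\setminus\{f\}$. Since $M^*$ is good, $\sum_{v\in B}q_v\le(r-1)(1+\eta)$. Since $M^*$ is accepted, at most $k$ edges avoid $B$ and come no later than $f$.

Every edge of a good matching either meets $B$ or is one of those at most $k$ edges. Taking expectations gives
$$
r\,\mathbb P(M\text{ is good})\le k\beta+(r-1)(1+\eta).
$$
This also holds if no good matching exists. Combining the last two displays,
$$
\beta\ge\frac{1-r\eta}{k+2r^3/\eta^2}=\frac{1-o(1)}k.
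$$
By induction, $a_r\le(1+o(1))k^r\le(1+o(1))\prod_jn_j$, uniformly in $m$.

*Part (b).* Lemma 3 gives the upper bound. For the lower bound, take the canonical model with $\rho=(k-1)/m$, and let $J$ count the calibration units in $A$.

Under $Q$, a trial of two hubs has rank one. A trial of a hub and a unit of $A$ has rank $1+J$. Thus $\mathcal E$ occurs whenever $J\le k-1$. This has probability at least $1/2$, since an integer mean of a binomial law is also a median (Kaas and Buhrman, 1980).

For each fixed $\varepsilon\in(0,1)$, Theorem 1(b) now shows that $\mathrm{COVE}_k$ is eventually invalid at level $(1-\varepsilon)\Psi(k-1,L)/m^2$. By (5), $\Psi(k-1,L)\sim\Psi(k,L)$. The sequence of values of $k$ was arbitrary, which gives uniformity. □

### A.5 Proposition 1 (the limit for a given population)

If $\alpha<\gamma$, reaching $c$ forces $F>\alpha$ under $Q$. This has probability at most $\delta<1/2$, so $\alpha^\star\ge\gamma$.

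Next take $\pi=L/(4m)\le1/4$. Then
$$
\pi^2+2\rho\pi(1-\pi)\ge\frac{L(\lambda+L)}{16m^2},\qquad \delta(1-\pi)^{-m}\le\delta^{2/3}<\frac12,
$$
so (6) gives the other lower bound.

For the upper bound, use the envelope rule with $K=\lfloor2m^2\gamma\rfloor$ and $k=d+1$. Markov's inequality gives $\mathbb P_Q(C(c)>K)\le1/4$, so the rule reaches $c$ with probability at least $1/2$.

Every trial it accepts is accepted by $\mathrm{COVE}_{K+2d+1,\,2d}$. Since $\delta^{-1/r}\le e$, Theorem 2 shows that it is valid at level
$$
\frac{e\,(K+2rd+2r^2)}N\le4e\Big(\gamma+\frac{r(d+r)}{m^2}\Big).
$$
For cosine similarity, (7) allows $d=O(\lambda+p\log m)$, which gives the last claim. □

### A.6 Corollary 1 (conditional control with nearly the full budget)

If $k=0$ the rule accepts nothing and both claims are immediate. Otherwise take $r=\lceil L/\varepsilon\rceil$. Then $(r-1)d\le\varepsilon\alpha N$. Since $L/\varepsilon\ge3$, we also have
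$$
(r-1)(2r+1)\le3L^2/\varepsilon^2\le\varepsilon\alpha N.
$$
Therefore
$$
k+(r-1)(d+2r+1)\le(1-\varepsilon)\alpha N\le e^{-\varepsilon}\alpha N\le\delta^{1/r}\alpha N,
$$
and Theorem 2 gives validity.

A trial accepted by $\mathrm{COVE}_k$ is rejected by the capped rule only if $D>\varepsilon^2\alpha N/L$. Given the trial, $D$ has mean $mh$. Markov's inequality and $N\ge m^2/2$ give the bound on the true-accept rate. □
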